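# A logarithmic limit on cumulative interval correlations in fluctuation-driven leaky integrate-and-fire neurons with adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptation can make a spike train far more regular over long times than its individual intervals suggest. For strongly driven neurons, the weak-noise theory of Schwalger and Lindner predicts that interval correlations multiply the Fano factor by $(1+\kappa)^{-2}$, where $\kappa$ is the integrated strength of adaptation. Here we determine how much of this effect survives when spikes are caused by fluctuations. We consider the leaky integrate-and-fire neuron with white noise, subthreshold mean input, and spike-triggered adaptation at least twice as slow as the membrane. For one adaptation current with bounded jumps, at fixed input and noise, we prove that the smallest Fano factor and the smallest correlation factor are both asymptotic to $1/(4\ln^2\kappa)$ as $\kappa\to\infty$. The constant $1/4$ does not depend on input or noise. With unrestricted jumps, both quantities remain above a constant times $\ln^{-4}\kappa$, so no power law is possible. The underlying lower bound on the variance of spike times holds for every noise intensity, every number of intervals, and any finite number of adaptation time scales.

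**Keywords:** spike-frequency adaptation, fluctuation-driven regime, serial correlation coefficient, Fano factor, Cramér–Rao inequality, first-passage time

## 1 Introduction

A firing rate can be read from a spike train only as precisely as the fluctuations of the spike count permit. These fluctuations depend on the variability of the interspike intervals (ISIs) $T_j$ and on their serial correlation coefficients

$$\rho_k=\frac{\operatorname{Cov}(T_j,T_{j+k})}{\operatorname{Var}T_j}.\tag{1}$$

For long counting windows, the Fano factor is

$$F=C_V^2\Big(1+2\sum_{k\ge1}\rho_k\Big),\tag{2}$$

where $C_V$ is the coefficient of variation (Cox and Lewis, 1966). Negative correlations therefore suppress long-term variability and can improve signal detection (Ratnam and Nelson, 2000; Chacron et al., 2001).

A common source of such correlations is a spike-triggered adaptation current with jump $\Delta$ and decay time $\tau_a$. Schwalger and Lindner (2013) calculated the $\rho_k$ for weakly perturbed, tonically firing neurons with threshold $v_T$. At high firing rates they obtained the model-independent law

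$$\sum_{k\ge1}\rho_k\simeq-\frac12+\frac{1}{2(1+\kappa)^2},\qquad \kappa=\frac{\Delta\tau_a}{v_T}.\tag{3}$$

Strong adaptation thus brings the sum rapidly to its smallest possible value, $-1/2$. They left open the second-order statistics of fluctuation-driven firing and of adaptation with several time scales.

Extensions of their theory to subthreshold adaptation and colored noise still require a limit cycle (Shiau et al., 2015; Ramlow and Lindner, 2021). Below threshold, the correlations are known to first order in $\Delta$ (Urdapilleta, 2011, 2016) and can be approached numerically (Braun et al., 2017). Other studies replace the voltage by a prescribed hazard function (Muller et al., 2007; Farkhooi et al., 2011) or linearize a quasi-renewal approximation (Deger et al., 2014). None of these results limits what strong adaptation can achieve in the integrate-and-fire model itself.

In this article, we find that limit for the leaky integrate-and-fire (LIF) neuron. For fixed subthreshold input, fixed noise and bounded $\Delta$, the last term of Eq. (3) is replaced, at best, by $1/(8\ln^2\kappa)$ as $\kappa\to\infty$. Slow adaptation attains this value asymptotically.

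## 2 Results

### 2.1 Model

We consider the LIF neuron with $M$ adaptation currents,

$$\dot v=-v+\mu-\sum_{i=1}^Ma_i+\xi(t),\qquad \tau_i\dot a_i=-a_i+\tau_i\Delta_i\sum_j\delta(t-t_j).\tag{4}$$

Time is measured in membrane time constants. The noise is Gaussian with $\langle\xi(t)\xi(t')\rangle=2D\delta(t-t')$, where $D>0$ is arbitrary. When $v$ reaches $v_T>0$, a spike time $t_j$ is recorded, $v$ returns to $0$, and each $a_i$ increases by $\Delta_i>0$. We put $\kappa=\sum_i\Delta_i\tau_i/v_T$ and write $\Delta,\tau_a$ when $M=1$. Except in Result 2, we assume

$$\mu\le v_T,\qquad \tau_i\ge2\quad(i=1,\dots,M).\tag{5}$$

The first condition defines the fluctuation-driven regime.

All statistics refer to a stationary sequence of ISIs $T_j=t_j-t_{j-1}$, with rate $r=1/\langle T_j\rangle$. We measure variability over $n$ intervals by

$$F_n=\frac{\operatorname{Var}(T_1+\dots+T_n)}{n\langle T_j\rangle^2}.\tag{6}$$

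If the correlations are summable, $F_n$ converges to the quantity $F$ in Eq. (2). This is always the case for $M=1$ (Sec. 4.1).

Let $r_0=r_0(\mu)\ge r$ be the rate without adaptation. Our bounds involve two dimensionless numbers,

$$L=\ln\frac{r_0}{r},\qquad H=\frac{\max\{v_T,\ v_T-\mu,\ \sum_i\Delta_i\}}{\sqrt D}.\tag{7}$$

### 2.2 General theory

A very regular spike train is easy to distinguish from a slightly dilated copy of itself. Regularity is therefore limited by the Fisher information about the time scale. This principle has been used for renewal neurons (Koyama and Kostal, 2014) and in uncertainty relations for Markov jump processes (Di Terlizzi and Baiesi, 2019; Prech et al., 2024). The difficulty here is to control the information for a non-renewal process whose ISI density is not known in closed form.

Let $\lambda_j(t)$ be the hazard of firing at age $t$ in the $j$th interval, given the currents at its start. Define $b_i$ by $\tau_i\dot b_i=a_i-b_i$ and $b_i(t_0)=0$. A dilation of the spike train about $t_0$ changes both the age and the initial currents. Its effect on the logarithm of $\lambda_j\,dt$ is

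$$S_j(t)=1+t\,\partial_t\ln\lambda_j-\sum_ib_i(t_{j-1})\,\partial_{a_i}\ln\lambda_j .\tag{8}$$

The Cramér–Rao inequality gives

$$\frac1{F_n}\le\frac1n\sum_{j=1}^n\big\langle S_j(T_j)^2\big\rangle.\tag{9}$$

The size of $S_j$ can be understood as follows. A spike that needs a noise excursion of $y$ standard deviations occurs at a rate of roughly $e^{-y^2/2}$. Below threshold, adaptation accounts for at most this whole distance. A relative change in adaptation then changes the logarithm of the rate by at most about $y^2$ times as much, and $y^2$ grows only like $2L$. Sections 4.2 and 4.3 turn this picture into a proof of our main bound.

**Result 1.** *Assume Eq. (5) and put $\ell=\ln(2M+H)$. There is an absolute constant $c>0$ such that, in every stationary state and for all $n\ge1$,*

$$F_n\ge\frac{c}{\ell^2(L+\ell)^2}.\tag{10}$$

*For $M=1$ one also has*

$$F_n\ge\frac1{\big(2L+C_H\sqrt{1+L}\,\big)^2},\tag{11}$$

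*where $C_H$ depends only on an upper bound for $H$.*

Under the same assumptions, the rate satisfies (Sec. 4.1)

$$r_0/r\le1+(1+H)^2\kappa.\tag{12}$$

Hence $F_n\ge c'/\ln^4(2M+H+\kappa)$ with an absolute constant $c'>0$. Weakening the noise, strengthening the adaptation, and adding time scales each yield only logarithmic returns.

### 2.3 Slow adaptation

To show that the coefficient 2 in Eq. (11) cannot be lowered, we spread a given amount of adaptation over a long time.

**Result 2.** *Let $M=1$ and fix $\mu\in\mathbb R$, $v_T$, $D$ and $A=\Delta\tau_a>0$. Let $a^*$ solve $a^*=A\,r_0(\mu-a^*)$. As $\tau_a\to\infty$, the rate and $C_V$ converge to those of the non-adapting neuron with input $\mu-a^*$, and*

$$1+2\sum_{k\ge1}\rho_k\longrightarrow\frac1{G^2},\qquad G=1+A\,r_0'(\mu-a^*).\tag{13}$$

This formula is what linear feedback theory predicts (cf. Benda and Herz, 2003; Deger et al., 2014). It needs a proof because ever more lags contribute as $\tau_a$ grows. Section 4.4 supplies one, together with the two limits

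$$G\to1+\kappa\quad(\mu\to\infty),\qquad G\sim2\ln\kappa\sim2L\quad(\kappa\to\infty).\tag{14}$$

The first limit recovers Eq. (3), and the second matches Eq. (11). The difference is large already at moderate parameter values. For $\mu=v_T=1$, $D=0.1$ and $\kappa=100$, Eq. (13) gives $G\approx9$, compared with $101$ under strong drive.

### 2.4 Optimal cumulative correlations

Passing from $F$ to the correlations requires control of $C_V$. For $M=1$ under Eq. (5), Sec. 4.5 shows that for every $\eta>0$,

$$C_V^2\le C,\qquad C_V^2\le1+\eta+C_\eta\,r\ln\big(2+\Delta/\sqrt D\big).\tag{15}$$

The constants do not depend on $\Delta$ or $\tau_a$.

**Result 3.** *Let $M=1$ and fix $v_T$, $\mu\le v_T$, $D$ and $\Delta_{\max}>0$. Take infima over all $\Delta\le\Delta_{\max}$ and $\tau_a\ge2$ with $\Delta\tau_a/v_T=\kappa$. As $\kappa\to\infty$,*

$$\inf F=\frac{1+o(1)}{4\ln^2\kappa},\qquad \inf\sum_{k\ge1}\rho_k=-\frac12+\frac{1+o(1)}{8\ln^2\kappa}.\tag{16}$$

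*Without the restriction on $\Delta$, both $F$ and $1+2\sum_k\rho_k$ are at least $c/\ln^4(2+\kappa)$, where $c>0$ depends only on $v_T$, $\mu$ and $D$.*

*Proof.* If $\Delta\le\Delta_{\max}$, then $H$ is bounded and Eq. (12) gives $L\le\ln\kappa+O(1)$. Equation (11) yields the lower bound on $F$.

To bound $F/C_V^2$, we distinguish two cases. If $L\ge\sqrt{\ln\kappa}$, then $r\to0$ and $C_V^2\le1+o(1)$ by Eq. (15). Otherwise $F\ge c/\ln\kappa$ and $C_V^2\le C$, which is more than enough.

The matching upper bounds follow by letting $\tau_a\to\infty$ at fixed $\kappa$ and using Eqs. (13)–(15). For unrestricted $\Delta$ we have $H\le C(1+\kappa)$, and the last assertion follows from Eqs. (10), (12) and (15). ∎

## 3 Discussion

We have determined how closely adaptation can bring the cumulative ISI correlations of a fluctuation-driven LIF neuron to $-1/2$. The optimum in Eq. (16) is independent of input and noise to leading order, but it is approached only logarithmically. In the mean-driven regime, a large adaptation current can be balanced by a large input, so a small relative change in adaptation has a large effect. Below threshold, the current must be overcome by noise, which costs firing rate.

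Logarithms also appear in hazard models, where the self-consistent rate involves the Lambert function (Farkhooi et al., 2011). Linearizing about such a rate presupposes small fluctuations of the adaptation current. Result 1 needs no such assumption and covers, for example, noise-induced bursts and jumps large enough to act as a dead time.

Our lower bounds require a linear leak, white noise, spike-triggered currents and Eq. (5). The sharp constant is established only for one current with bounded jumps, and only as $\kappa\to\infty$. We have not optimized the constants $c$ and $C_H$, and we do not claim that the fourth power of the logarithm in the unrestricted case is optimal.

As an outlook, Eq. (9) does not rely on the linear leak. An analog of the hazard estimate in Sec. 4.2 for quadratic or exponential integrate-and-fire neurons would show how spike initiation affects the limit.

## 4 Material and Methods

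We measure voltages and currents in units of $\sqrt D$, so that $D=1$. We write $x=v_T-v$, $\theta=v_T-\mu$, $a=\sum_ia_i$ and $\Delta=\sum_i\Delta_i$. Positive constants $c,C$ may change from line to line. They are absolute in Sec. 4.3 and may depend on the fixed parameters elsewhere.

### 4.1 Stationary state and mean interval

In an interval starting at time $0$,

$$x(t)=e^{-t}g+z_t,\qquad g=v_T+\int_0^te^s[\theta+a(s)]\,ds.\tag{17}$$

Here $z$ is the Ornstein–Uhlenbeck (OU) process with generator $\partial_z^2-z\partial_z$ and $z_0=0$. The interval ends when $x=0$. For a given noise path, a larger current or a larger initial $x$ delays the spike.

In particular, $T_j\ge T_j^0$, where the $T_j^0$ are independent intervals of the non-adapting neuron. Thus

$$a_i(t_j^+)\le a_i(t_{j-1}^+)\,e^{-T_j^0/\tau_i}+\Delta_i.\tag{18}$$

The post-spike currents form a Feller chain, which is tight by Eq. (18). A stationary law therefore exists. Every stationary law satisfies $\|a_i(t_j^+)\|_p\le\Delta_i/(1-\|e^{-T^0/\tau_i}\|_p)$, where $\|\cdot\|_p$ is the $L^p$ norm. Waiting until $a\le1$ and then comparing with a constant current gives, for fixed initial currents,

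$$\|T\|_p\le C_p\,(1+a(0))\max_i\tau_i.\tag{19}$$

All stationary moments are thus finite.

We use Harris' theorem in the following form (Hairer and Mattingly, 2011; Hairer et al., 2011). Suppose a Markov kernel $P$ and a function $V\ge0$ satisfy $PV\le\gamma V+K$ with $\gamma<1$. Suppose also that, for some $V_0>2K/(1-\gamma)$, steps from any two states with $V\le V_0$ can be coupled to agree with probability at least $\alpha>0$. Then the invariant law is unique, and its total variation distance from $P^k(s,\cdot)$ is at most $C(1+V(s))e^{-ck}$. The constants depend only on $\gamma,K,V_0,\alpha$. Consequently, stationary covariances at lag $k$ are at most $Ce^{-ck/2}$ times the product of the $L^4$ norms.

For $M=1$, the theorem applies with $V=a$ on $[\Delta,\infty)$, by Eq. (18) and because the ISI density is positive and continuous. The $\rho_k$ are therefore summable.

Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(y)=\int_0^\infty e^{ys-s^2/2}ds$. It is increasing and convex and solves $\Psi''-y\Psi'=1$. The mean ISI for a constant current $a$ is (Siegert, 1951)

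$$m_0(a)=\Psi(\theta+a)-\Psi(\theta+a-v_T)=1/r_0(\mu-a).\tag{20}$$

The function $\Phi(y)=[\Psi(y)+\Psi(-y)]/2\ge0$ solves the same differential equation. For $y\ge0$,

$$-\Psi(-y)\le3\ln(1+y),\qquad 1+\Psi(y)\asymp1+\Phi(y)\asymp\frac{e^{y^2/2}}{2+y},\tag{21}$$

where $\asymp$ denotes equality up to absolute constant factors.

To prove Eq. (12), apply Dynkin's formula to $\Psi(\theta-x)$. Stationarity gives $\langle\int_0^Ta_i\,dt\rangle=\Delta_i\tau_i$, so

$$\frac1{r_0}=\Big\langle\int_0^T[1-a\Psi'(\theta-x)]\,dt\Big\rangle\ge\frac1r-\kappa v_T\Psi'(\theta).$$

Since $\Psi'$ is log-convex and $\theta\ge0$, we have $\Psi''/\Psi'\le\theta+1$ on $(-\infty,\theta]$. Hence

$$\frac1{r_0}\ge\Psi'(\theta)\int_0^{v_T}e^{-(\theta+1)s}ds\ge\frac{v_T\Psi'(\theta)}{1+v_T(\theta+1)}.$$

The two inequalities together give Eq. (12).

### 4.2 Response of the hazard to a displaced boundary

Let $B$ be standard Brownian motion and let $g$ be smooth with $g(0)>0$. Denote by $\Lambda_g$ the hazard, at time $U$, of the first zero of $g+B$. Let $X_g$ be $g(U)+B_U$ conditioned on no earlier zero. By standard parabolic regularity, $\Lambda_g$ is positive and continuously differentiable in $U$ and in smooth perturbations of $g$. Moreover, $\Pr(X_g\le s)\sim\Lambda_gs^2$ as $s\downarrow0$. We write $\partial_h$ for the derivative with respect to $g$ in the direction $h$.

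**Lemma.** *Let $g$ be nondecreasing. Let $h$ be smooth, nonnegative, nondecreasing and concave. Then*

$$0\le-\partial_h\ln\Lambda_g\le\Big(\frac{g(U)}{\sqrt U}+2\Big)\frac{h(U)}{\sqrt U}.\tag{22}$$

*Proof.* We use two comparisons in stochastic order:

- (A) $X_g\le X_{g+h}$ if $h$ is nonnegative and nondecreasing.
- (B) $X_{g_2}-g_2(U)\le X_{g_1}-g_1(U)$ if $g_1\le g_2$.

Comparisons of type (B), and their use for hazards, go back to Roberts (1991) and Roberts and Shortland (1995).

To verify both, first impose survival only on a finite time grid. The likelihood-ratio order is preserved by Gaussian convolution (Karlin, 1968). It is also preserved when the smaller and the larger variable are conditioned to exceed levels $l\le l'$, respectively. Induction along the grid, applied to the conditioned values of $B$, gives (B).

Both operations preserve log-concavity, and shifting a log-concave variable to the right increases it in the likelihood-ratio order. Induction applied to the conditioned values of $g+B$ and $g+h+B$ therefore gives (A). The resulting stochastic orders persist as the grid is refined.

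By (A), $\Lambda_{g+\epsilon h}\le\Lambda_g$ for $\epsilon>0$, which is the first inequality in Eq. (22). For the second, put $k=h(U)/U$. Concavity gives $ku\le h(u)$ on $[0,U]$, with equality at $U$. By (B) and the Cameron–Martin formula,

$$\Lambda_{g+\epsilon h}\ge\Lambda_{g+\epsilon ku}=\Lambda_g\big/\big\langle e^{\epsilon kX_g}\big\rangle .$$

Thus $-\partial_h\ln\Lambda_g\le k\langle X_g\rangle$. Finally, compare $g$ with a constant $\eta\in(0,g(0)]$. By (B) and optional stopping,

$$\langle X_g\rangle-g(U)\le\langle X_\eta\rangle=\frac{\eta}{\Pr(|B_U|<\eta)}.$$

As $\eta\downarrow0$, the right side tends to $\sqrt{\pi U/2}<2\sqrt U$. ∎

### 4.3 Proof of Result 1

#### 4.3.1 Dilation of the spike train

Set $t_0=0$ and condition on the currents at $0^+$. The density of $(T_1,\dots,T_n)$ is $P=\prod_j\lambda_j(T_j)\exp(-\int_0^{T_j}\lambda_j)$. If all ISIs are multiplied by $1+\epsilon$, then $a_i(t_j^+)$ changes by $-\epsilon b_i(t_j)+O(\epsilon^2)$. Since $S_j\lambda_j=\partial_t(t\lambda_j)-\sum_ib_i(t_{j-1})\partial_{a_i}\lambda_j$, we obtain

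$$\Sigma:=n+\sum_jT_j\partial_{T_j}\ln P=\sum_j\Big[S_j(T_j)-\int_0^{T_j}S_j\lambda_j\,dt\Big].$$

The brackets are martingale differences with second moments $\langle S_j(T_j)^2\rangle$ (cf. Efron and Johnstone, 1990). The estimates below show that these moments are finite.

Integration by parts along rays gives $\langle\varphi(t_n)\Sigma\rangle=-\langle t_n\varphi'(t_n)\rangle$ for smooth $\varphi$ with compact support in $(0,\infty)$. Approximating $\varphi(t)=t$ yields $\operatorname{Cov}(t_n,\Sigma)=-n/r$. Equation (9) follows by Cauchy–Schwarz.

In the rest of Sec. 4.3, quantities are evaluated just before the spike that ends an interval of length $t$. Averages and norms include a uniform choice among the first $n$ intervals. Equation (9) then reads $F_n^{-1/2}\le\|S\|_2$.

#### 4.3.2 A pointwise bound

Put $U=e^{2t}-1$. Then $e^tz_t=B_U$ is a standard Brownian motion, and $\lambda=2(1+U)\Lambda_g$ with $g$ from Eq. (17).

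Write $I[\phi]=\int_0^te^s\phi(s)ds$, regarded as a function of $U$. Its derivative is $e^{-t}\phi(t)/2$. The Lemma thus applies in the direction $I[\phi]$ whenever $\phi\ge0$ is nonincreasing. Define

$$\zeta=\frac g{\sqrt U},\qquad\chi=\zeta+2,\qquad w_i=\frac{I[a_i]}{\sqrt U},\qquad Y_i=\chi w_i,\qquad Y=\sum_iY_i,\qquad R_i=\frac{b_i}{a_i}.$$

By Brownian scaling, the hazard for the boundary $s\,g(u/s^2)$ at time $s^2U$ is $s^{-2}\Lambda_g$. Differentiating at $s=1$ gives

$$\partial_t\ln\lambda=-\frac2U-\Big(1+\frac1U\Big)\partial_h\ln\Lambda_g,\qquad h=g-2U\frac{dg}{dU}.\tag{23}$$

Here $h=g-2(\theta+a)\sinh t$. Differentiating in $t$ and integrating back, we find

$$h=v_T+I[\,|\dot a|\,]-I\big[e^{-2s}(\theta+a+|\dot a|)\big].$$

The Lemma applies to each of the three terms. The second equals $\sqrt U\sum_iw_i/\tau_i$. Because $\tau_i\ge2$, the third is at most $\frac32(\theta+a(0))(1-e^{-t})$, while $g\ge2(\theta+a(0))(e^{t/2}-1)$. The third term is therefore at most $\frac32e^{-t/2}g$.

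The Lemma also bounds the last term of Eq. (8) by $\sum_iY_iR_i(0)$, where $R_i(0)$ is the value at the start of the interval. During the interval, $R_i=R_i(0)+t/\tau_i$. Using $t/U\le e^{-t}/2$, we arrive at

$$|S|\le1+2Z+\sum_iY_iR_i,\qquad Z=\chi(1+t)\Big(\frac{v_T}{\sqrt U}+e^{-t/2}\zeta\Big).\tag{24}$$

#### 4.3.3 The age of the adaptation currents

The ratio $R_i$ is the weighted mean age of the contributions to $a_i$, in units of $\tau_i$. Let $q_i=a_i/(a_i+\Delta_i)$. We claim that for integers $p\ge2$,

$$\langle q_iR_i^p\rangle\le(p-1)^{p-1}.\tag{25}$$

The quantity $J=a_iR_i^p\ge0$ vanishes at $t_0$. Between spikes,

$$\tau_i\dot J=a_i\big(pR_i^{p-1}-R_i^p\big)\le(p-1)^{p-1}a_i .$$

At a spike, $J$ drops by $a_iR_i^p(1-q_i^{p-1})\ge\Delta_iq_iR_i^p$. The total drop cannot exceed the total rise, and $\int_{t_0}^{t_n}a_i\,dt/\tau_i$ has mean $n\Delta_i$. This proves Eq. (25).

Summing the exponential series shows that $Q=\sum_iq_ie^{R_i/3}$ satisfies $\langle Q\rangle\le CM$.

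#### 4.3.4 The noise excursion at a spike

We first show that

$$\|Z\|_4\le C\ln(2+v_T).\tag{26}$$

Fix the initial currents. For $k\in\mathbb Z$, let $E_k$ be the event that the spike occurs at $U\in[2^k,2^{k+1})$. At the spike, $\zeta=|B_U|/\sqrt U$. On $E_k$, therefore,

$$\chi\le\chi_k:=2+\sup_{2^k\le u\le2^{k+1}}|B_u|/\sqrt u,\qquad 1+t\le C(1+k^+),$$

where $k^+=\max(k,0)$. The $\chi_k$ have a common law with all moments finite.

Suppose that $0\le\omega\le\zeta$ and $\omega\asymp\omega_k$ on $E_k$, with $\omega_k$ deterministic. Since also $(\chi\omega)^4\le\chi^9/\omega$, we have

$$\big\langle(\chi\omega)^4\,1_{E_k}\big\rangle\le C\min(\omega_k^4,\omega_k^{-1}).$$

There are three contributions to $\langle Z^4\rangle$.

- For the term $v_T/\sqrt U$, take $\omega_k=v_T2^{-k/2}$. Summing with weights $(1+k^+)^4$ gives at most $C\ln^4(2+v_T)$.
- For $k\ge0$, the term $e^{-t/2}\zeta$ contributes at most $C\sum_k(1+k)^42^{-k}$.
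- For $k<0$, write $\zeta=v_T/\sqrt U+\omega$, where $\omega\asymp(\theta+a(0))2^{k/2}$. The sum over $k$ for this $\omega$ is bounded by an absolute constant.

This proves Eq. (26).

Next let $y=-z_t=\zeta\sqrt{1-e^{-2t}}\ge0$ and $W=(y^2-\theta^2)^+$. We have $\zeta\le y+e^{-2t}\zeta$ and $\sum_iw_i\le\zeta-\theta(1-e^{-t})$. It follows that

$$\sum_iw_i\le(y-\theta)^++3e^{-t}\zeta .$$

Indeed, for $t\ge1$ we can use $\theta\le2\zeta$, and for $t<1$ the bound $\sum_iw_i\le\zeta$ suffices. Consequently,

$$Y\le W+2\sqrt W+4Z,\qquad\chi\le2+\theta+\sqrt W+Z.\tag{27}$$

Dynkin's formula for $z$ and Fatou's lemma give $\langle\Phi(y)\rangle\le1/r=e^L/r_0$. By Eqs. (20) and (21),

$$1/r_0\le C\ln(2+v_T)\,e^{\theta^2/2}/(2+\theta).$$

Since $(2+y)/(2+\theta)\le1+\sqrt W$, we conclude that

$$\Big\langle\frac{e^{W/2}}{1+\sqrt W}\Big\rangle\le e^{L'},\qquad L'=L+C\ln(2+v_T).$$

Thus $\Omega=[W/2-\ln(1+\sqrt W)-L']^+$ satisfies $\langle e^\Omega\rangle\le2$. Its definition gives $W\le2L'+2\Omega+2\sqrt W$, and hence $\sqrt W\le2+\sqrt{2L'+2\Omega}$. Inserting both bounds into Eq. (27), we find a variable $\Gamma\ge0$ with

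$$Y\le2L+\Gamma,\qquad\chi\le\theta+\Gamma,\qquad\|\Gamma\|_4\le C\big[\sqrt{1+L}+\ln(2+v_T)\big].\tag{28}$$

#### 4.3.5 Combining the estimates

In terms of the pre-spike current,

$$I[a_i]=a_i\,\frac{e^t-e^{t/\tau_i}}{1-1/\tau_i}\le2a_i\sqrt U.$$

Therefore $1/q_i\le1+2\chi\Delta_i/Y_i$.

For $M=1$, this gives

$$YR\le\sqrt q\,R\,\sqrt{Y^2+2\chi\Delta Y}\le\sqrt q\,R\,(2L+\Gamma+\Delta\chi).$$

By Eq. (25), $\|\sqrt qR\|_2\le1$ and $\|\sqrt qR\|_4^4\le27$. Hölder's inequality and Eq. (28) yield $\|YR\|_2\le2L+C_H\sqrt{1+L}$. Together with Eqs. (24) and (26), this proves Eq. (11).

For general $M$, use $R_i\le3\ln(1/q_i)+3\ln^+Q$. By Jensen's inequality and the monotonicity of $s\ln(1+b/s)$ in $s$,

$$\sum_iY_i\ln\frac1{q_i}\le Y\ln\Big(1+\frac{2\chi\Delta}{Y}\Big)\le(1+Y)\ln\Big(1+\frac{2\chi\Delta}{1+Y}\Big).$$

The definition of $g$ gives $\chi\le2+\theta+Z+Y$. Hence

$$\sum_iY_iR_i\le3(1+Y)\Big[\ln\big(1+2\Delta(2+\theta+Z)\big)+\ln^+Q\Big].$$

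Markov's inequality implies $\|\ln^+X\|_4\le C\ln(2+\langle X\rangle)$ for any $X\ge0$. The bracket thus has $L^4$ norm at most $C\ell$, and $\|1+Y\|_4\le C(L+\ell)$ by Eq. (28). This proves Eq. (10). ∎

### 4.4 Proof of Result 2

Put $\epsilon=1/\tau_a$. In this subsection, $a_j$ denotes the current just after spike $j$, so that

$$a_j=a_{j-1}e^{-\epsilon T_j}+\epsilon A .$$

We use the martingale decomposition familiar from averaged stochastic approximation (Polyak and Juditsky, 1992). Constants are independent of $\epsilon$.

#### 4.4.1 Concentration

Let $N=\lceil\epsilon^{-3/2}\rceil$ and iterate Eq. (18). For small $\epsilon$ and a sufficiently large constant $K>a^*$, this gives $\langle a_N\mid a_0\rangle\le a_0/2+K$.

A sum of $k$ non-adapted intervals falls below half its mean with probability at most $e^{-ck}$. Applying this for all $k\ge1/\epsilon$ shows that, for each $j$, we have $a_j\le a_0+K$ except with probability $Ce^{-c/\epsilon}$. In the stationary state, $a_j\le K$ with the same exception.

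By Eq. (19) and the moment bounds on $a_j$, these exceptional events contribute less than any power of $\epsilon$ to the estimates below. We may therefore restrict attention to $a\in[0,6K]$, where all moments of $T$ are uniformly bounded.

Compare the ISI law for the current $ae^{-\epsilon t}$ with that for a constant current $a'\in[0,6K]$. By Girsanov's theorem, their relative entropy is at most

$$\frac14\Big\langle\int_0^T(ae^{-\epsilon t}-a')^2dt\Big\rangle\le C(\epsilon+|a-a'|)^2.$$

Their Hellinger distance is thus $O(\epsilon+|a-a'|)$. The same order bounds their total variation distance and the differences of their moments.

Let $d_j=a_j-a^*$. The increment $a_1-a_0$ has conditional mean $\epsilon[A-a_0m_0(a_0)]+O(\epsilon^2)$ and conditional $p$th absolute moment $O(\epsilon^p)$. Since $(am_0(a))'\ge m_0(0)>0$,

$$\begin{aligned}\langle d_1^2\mid a_0\rangle&\le(1-c\epsilon)d_0^2+C\epsilon^2,\\ \langle d_1^4\mid a_0\rangle&\le(1-c\epsilon)d_0^4+C\epsilon^2d_0^2+C\epsilon^3.\end{aligned}\tag{29}$$

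In the stationary state, $\langle d^2\rangle=O(\epsilon)$ and $\langle d^4\rangle=O(\epsilon^2)$. The ISI mean and variance therefore converge to their values $m_0(a^*)$ and $\sigma_*^2$ at the constant current $a^*$.

#### 4.4.2 Mixing

Start two chains in $[0,5K]$ and use the same noise path in corresponding intervals. If $a_0\ge a_0'$, then $T\ge T'$, and

$$\langle(T-T')^2\rangle\le\langle T^2\rangle-\langle T'^2\rangle\le C(\epsilon+a_0-a_0').$$

Moreover,

$$a_1-a_1'=(a_0-a_0')e^{-\epsilon T}-a_0'(e^{-\epsilon T'}-e^{-\epsilon T})$$

is a difference of two nonnegative terms. Its square is at most the sum of their squares, so

$$\big\langle(a_1-a_1')^2\big\rangle\le(1-c\epsilon)(a_0-a_0')^2+C\epsilon^2\big(\epsilon+|a_0-a_0'|\big).$$

The right side is at most $(1-c\epsilon/2)(a_0-a_0')^2+C\epsilon^3$.

Iterate this bound and Eq. (29) for $N-1$ steps. With probability at least $1/2$, the chains are then within $C\epsilon$ of each other and within $\epsilon^{1/4}$ of $a^*$. From such states $a,a'$, they meet in the next step if $T-T'=\epsilon^{-1}\ln(a/a')$, which is a bounded shift.

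Both ISI laws are within $o(1)$ in total variation of a fixed law with a positive continuous density on $(0,\infty)$. That density overlaps its bounded shifts by an amount bounded below. The last step can therefore be coupled successfully with probability at least $c$. Harris' theorem now applies to the $N$-step kernel, with constants independent of $\epsilon$.

#### 4.4.3 Long-term variance

By Eq. (20), $G=1+a^*m_0'(a^*)/m_0(a^*)$. Choose $\nu$ such that $1-\nu a^*=1/G$, and set

$$\Xi_j=T_j-m_0(a^*)+\frac\nu\epsilon(a_j-a_{j-1}).$$

The added terms telescope, so the sums of the $\Xi_j$ and of the $T_j$ have the same long-term variance per step. The conditional mean of $\Xi_j$ given $a_{j-1}=a$ is

$$\psi(a)=m_0(a)-m_0(a^*)+\nu[A-am_0(a)]+O(\epsilon)=O\big((a-a^*)^2+\epsilon\big),$$

because the linear term vanishes by the choice of $\nu$. Thus $\|\psi\|_2=O(\epsilon)$ and $\|\psi\|_4=O(1)$. By Sec. 4.4.2, the long-term variance of $\psi(a_j)$ is at most

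$$C\sum_{k\ge0}\min(\epsilon^2,e^{-ck/N})=O\big(\epsilon^2N\ln(1/\epsilon)\big)\to0 .$$

The remaining terms $\Xi_j-\psi(a_{j-1})$ are martingale differences. Their variance tends to $(1-\nu a^*)^2\sigma_*^2=\sigma_*^2/G^2$, which proves Eq. (13). ∎

It remains to check Eq. (14), using $a^*m_0(a^*)=\kappa v_T$ and $y=\theta+a^*$. If $\mu\to\infty$, then $y\to-\infty$, $m_0\sim v_T/|y|$ and $m_0'\sim v_T/y^2$. Hence $G\to1+\kappa$. If $\kappa\to\infty$, then $a^*\to\infty$, $m_0'/m_0\sim a^*$ and $\ln m_0\sim a^{*2}/2$. Hence $G\sim a^{*2}\sim2\ln\kappa\sim2L$.

### 4.5 Bound on the coefficient of variation

Let $m(x,a)$ be the mean time to the next spike from the state $(x,a)$. It is nondecreasing in both arguments. Put $\hat m(a)=m(\theta+a,a)$. Waiting until $x$ falls to the initial value of $\theta+a$ and using Eq. (21), we get

$$m(x,a)\le\hat m(a)+3\ln\big(1+(x-\theta-a)^+\big).\tag{30}$$

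We claim that for every $\eta>0$, uniformly in $a$ and $\tau_a\ge2$,

$$\hat m(a)\le(1+\eta)\,m(v_T,a)+C_\eta.\tag{31}$$

For bounded $a$, this follows from $\hat m(a)\le\Psi(\theta+a)$. For large $a$, start independent copies of $x$ at $v_T$ and $\theta+a$, and merge them when they meet. Put $s=\frac32\ln a$.

Without the threshold, the difference of the copies is an OU process. They fail to meet by time $s$ with probability $O(ae^{-s})\to0$. Until time $s$ the current is at least $a^{1/4}$, so the lower copy stays above $v_Te^{-t}+a^{1/4}(1-e^{-t})+z_t$. Its probability of firing by time $s$ therefore tends to zero as well.

Consequently, the probability $\pi_a$ that the lower copy fires before they meet tends to zero. At that firing time, the upper copy exceeds $\theta+a$ by at most the value of an independent OU process started at zero. Equation (30) gives $\hat m(a)-m(v_T,a)\le\pi_a\hat m(a)+3$, which proves Eq. (31).

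The post-spike current is at least $\Delta$. The same estimate of the firing probability, together with $r\le r_0$, thus shows that

$$1/r\ge c\ln(2+\Delta).\tag{32}$$

Now write $\overline{\phi}=r\langle\int_0^T\phi\,dt\rangle$ for time averages. The mean residual time is $\overline{m(x,a)}=(1+C_V^2)/(2r)$. For nondecreasing $\phi$, Chebyshev's covariance inequality and stationarity give

$$\overline a\;\overline{\phi(a)}\le\overline{a\phi(a)}=r\tau_a\Big\langle\int_{a(0^+)-\Delta}^{a(0^+)}\phi(s)\,ds\Big\rangle\le\overline a\,\big\langle\phi(a(0^+))\big\rangle,$$

where $\overline a=r\tau_a\Delta$. Taking $\phi=m(v_T,\cdot)$ yields $\overline{m(v_T,a)}\le1/r$.

Finally, Eq. (17) implies

$$x-\theta-a\le v_T+z_t+\int_0^te^{s-t}|\dot a(s)|\,ds .$$

Itô's formula for $z^2$ gives $\overline{z^2}\le1$, and the integral has time average at most $r\Delta$. By Jensen's inequality, the logarithm in Eq. (30) has time average at most $C\ln(2+\Delta)$. Averaging Eqs. (30) and (31), we obtain

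$$\frac{1+C_V^2}{2r}\le\frac{1+\eta}{r}+C_\eta\ln(2+\Delta).$$

After renaming $\eta$, this is the second bound in Eq. (15). The first follows from it and Eq. (32). ∎
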